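\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathrm{E}}
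\newcommand{\rP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries A Short Proof of the Uniform Error Bound for\\
  Dynamic Supervised Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short proof of the main theorem of Ouyang, Wu,
  Hao and Zhang, which bounds the subspace error of dynamic supervised
  principal component analysis uniformly over an index variable. After
  a constant coordinate is appended to the data, the whole theorem
  rests on one concentration bound for one kernel average. The
  argument also shows that the original statement omits a boundary
  term and is false for some sample sizes $n$ much larger than the
  dimension $p$. We prove the stated rate on the entire index interval
  under a condition on the bandwidth, and show by an example that this
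  condition is necessary. It holds for every bandwidth when
  $n\lesssim p^{7/4}\log p$, and it is not needed away from the
  endpoints. The proof dispenses with one of the original assumptions
  and gives a smaller failure probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear discriminant analysis in high dimensions is often preceded by
dimension reduction. Under a spiked covariance model
\citep{johnstone}, a few leading eigenvectors of a weighted sum of the
within-class and between-class covariances retain all the information
needed for classification \citep{hao,niu}. In many applications the
class distributions also depend on an index variable such as time.
Kernel smoothing has been used in this situation to estimate
covariances \citep{chenleng}, discriminant rules \citep{jiang} and
principal components \citep{huyao}. \citet{ouyang} joined the two
lines of work in Dynamic Supervised Principal Component Analysis
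(DSPCA). Their main result, Theorem~2 of that paper, bounds the error
of the estimated subspace uniformly over the index.

The original proof, which is the only one we know of, writes each
observation as a sum of factor, noise and mean components. This
produces nine kernel sums. Two are treated in detail by truncated
vector and matrix Bernstein inequalities, and the rest by analogy.
Further arguments are needed to condition on the labels, to control the
class proportions and the kernel denominator, and to bound an eigengap
by a trigonometric case analysis.

In this article, we simplify the proof in three ways. First, the
observations are not decomposed. The denominator, the first moment and
the second moment are blocks of one matrix, whose deviation is bounded
once, without truncation or conditioning on the label sequence.
Second, the bias is expanded about the center of mass of the kernel
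weights, where the linear term is exactly zero. Third, the eigengap is
obtained from the Cauchy--Schwarz inequality. The second step reveals
that the theorem cannot hold in the full generality in which it was
stated. We determine the sample sizes, dimensions and bandwidths for
which it does hold, and prove it for all of them.

The ingredients are known. The augmented moment matrix of a normal
distribution appears in \citet{calvo}. Our one external probabilistic
tool is the matrix Laplace transform bound of \citet{tropp}, which
\citet{gittens} and \citet{zhu} combined with Gaussian moment bounds to
study ordinary sample covariances. The role of the center of mass in
kernel regression is explained by \citet{muller} and \citet{mammen},
and boundary bias is a classical phenomenon \citep{fan}. We also use
the interpolation inequality of \citet{landau} and a version of the
theorem of \citet{davis} that involves only the population eigengap,
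as in \citet{yu}. Both are proved where they are needed.

Section~\ref{sec:review} recalls DSPCA and the original theorem.
Section~\ref{sec:main} describes the approach and states our results,
and Section~\ref{sec:example} gives the counterexample. All proofs are
in the Supplementary Material at the end of the paper.

We close the introduction with notation. We write $\|\cdot\|$ for the
Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute
entry, $\preceq$ for the semidefinite order, $D^l$ for the $l$th
derivative, and $\wedge$, $\vee$ for minimum and maximum. Limits are
taken as $n,p\to\infty$. The relation $a_n\lesssim b_n$ means
$a_n\le Cb_n$ for all large $n$, where $C$ depends only on the class
priors and the constants in the hypotheses, and $a_n\asymp b_n$ means
that it holds in both directions.

\section{Dynamic Supervised Principal Component Analysis}
\label{sec:review}

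\subsection{Model and Estimation}

Let $(\bx_i,u_i,y_i)$, $1\le i\le n$, be independent copies of
$(\bX,U,Y)\in\R^p\times[0,1]\times\{1,2\}$. As in the proofs of
\citet{ouyang}, $U$ and $Y$ are independent and the priors
$\pi_c=\rP(Y=c)>0$ are fixed. The model is
\[
  \bX\mid(Y=c,U=u)\sim\mathcal N(\bmu^{(c)}(u),\bSigma(u)),\qquad
  \bSigma(u)=\bL(u)\bL(u)^\top+\sigma(u)^2\bI_p,
\]
where $\bL(u)$ is a $p\times k$ matrix of rank $k$, $1\le k<p$. Put
$\bdelta=\bmu^{(1)}-\bmu^{(2)}$. For $\rho>0$, the total covariance is
$\bSigma^{tot}_\rho=\bSigma+\rho\bdelta\bdelta^\top$, and the columns
of $\bR_1(u)$ are $k+1$ leading orthonormal eigenvectors of
$\bSigma^{tot}_\rho(u)$. Their span contains the discriminant
direction $\bbeta=\bSigma^{-1}\bdelta$, because
$\sigma^2\bbeta=\bdelta-\bL\bL^\top\bbeta$.

Given a kernel $K$ and a bandwidth $h$, let $K_h(x)=K(x/h)/h$ and
$\omega_i^{(c)}(u)=1_{\{y_i=c\}}K_h(u_i-u)$. DSPCA uses the
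Nadaraya--Watson estimators
\[
  \hat\bmu^{(c)}=\frac{\sum_i\omega_i^{(c)}\bx_i}{\sum_i\omega_i^{(c)}},
  \qquad
  \hat\bSigma^{(c)}=\frac{\sum_i\omega_i^{(c)}\bx_i\bx_i^\top}
  {\sum_i\omega_i^{(c)}}-\hat\bmu^{(c)}\hat\bmu^{(c)\top}.
\]
With $\hat\bdelta=\hat\bmu^{(1)}-\hat\bmu^{(2)}$ and class sizes
$n_1,n_2$, the columns of $\hat\bR_1(u)$ are $k+1$ leading orthonormal
eigenvectors of
\begin{equation}
  \label{eq:tot}
  \hat\bSigma^{tot}_\rho(u)=\frac{n_1}{n}\hat\bSigma^{(1)}(u)
  +\frac{n_2}{n}\hat\bSigma^{(2)}(u)
  +\rho\hat\bdelta(u)\hat\bdelta(u)^\top.
\end{equation}
If a denominator vanishes, any $k+1$ orthonormal columns may be used.
The error is measured by
$d(\bR_1,\hat\bR_1)=\|\bR_1\bR_1^\top-\hat\bR_1\hat\bR_1^\top\|$, which
never exceeds $1$.

\subsection{The Uniform Error Bound}

The following assumptions are those of \citet{ouyang}, with the same
numbering. The positive constants $C_U,\tilde C_U,C_\phi,C_K$ are
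fixed, whereas $k,r,M,\gamma,\Delta_1,\Delta_k,m$ may vary with $n$
and $p$.

\begin{assumption}
  \label{asp:1}
  The density $f_U$ of $U$ vanishes off $[0,1]$. On $[0,1]$ it is of
  class $C^2$, with $f_U\ge C_U$ and $|D^lf_U|\le\tilde C_U$ for
  $l=0,1,2$.
\end{assumption}
\begin{assumption}
  \label{asp:2}
  Both means are of class $C^2$ on $[0,1]$. Let $M$ be the supremum of
  $\|\bmu^{(c)}(u)\|\vee\|D^l\bmu^{(c)}(u)\|_\infty$ over $u$ and
  $c,l\in\{1,2\}$.
\end{assumption}
\begin{assumption}
  \label{asp:3}
  $\bL$ and $\sigma$ are of class $C^2$ on $[0,1]$. Let $\gamma$ be
  the supremum of $|D^l\sigma(u)|$ over $u$ and $l\in\{0,1,2\}$, let
  $\Delta_1$ be that of $\|\bL(u)\|\vee\|D^l\bL(u)\|_\infty$ over $u$
  and $l\in\{1,2\}$, and let $\Delta_k$ be the infimum of the $k$th
  singular value of $\bL(u)$.
\end{assumption}
\begin{assumption}
  \label{asp:4}
  The columns of all the matrices $\bL(u)$ lie in a common subspace of
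  dimension $r$.
\end{assumption}
\begin{assumption}
  \label{asp:5}
  For every $u$, $\bdelta(u)$ is nonzero and makes an angle $\phi$ with
  the column space of $\bL(u)$ such that $\sin^2\phi\ge C_\phi$. Let
  $m=\sqrt\rho\,\inf_u\|\bdelta(u)\|$.
\end{assumption}
\begin{assumption}
  \label{asp:6}
  $K$ is a symmetric probability density, and $\sup K$, $\sup|DK|$,
  $\int K^2$ and $\int x^{2l}K(x)\,dx$, $l=1,2,3$, are all at most
  $C_K$.
\end{assumption}

Write
\[
  \epsilon=\sqrt{\frac{\log p}{hn}},\qquad g=\Delta_k^2\wedge m^2,
\]
and let $B_n$ be the rate recorded in the Appendix. Theorem~2 of
\citet{ouyang} asserts that if Assumptions~\ref{asp:1}--\ref{asp:6}
hold, $\epsilon\to0$, $h\to0$, $\rho=O(1)$ and $B_n=o(g)$, then
\begin{equation}
  \label{eq:claim}
  \sup_{u\in[0,1]}d(\bR_1(u),\hat\bR_1(u))\lesssim B_n/g
  \quad\text{with probability }1-O(h^{-4}np^{-11.5}).
\end{equation}

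\section{An Augmented Moment Approach}
\label{sec:main}

\subsection{Reduction to One Kernel Average}
\label{sec:reduction}

Let $\bz_i=(1,\bx_i^\top)^\top$. Fix a class $c$, drop it from the
notation, and define
\[
  \bS(u)=\frac1n\sum_{i=1}^n\omega_i(u)\bz_i\bz_i^\top,\qquad
  \bG(v)=\E[\bz_1\bz_1^\top\mid y_1=c,u_1=v]=
  \begin{pmatrix}
    1&\bmu^\top\\ \bmu&\bSigma+\bmu\bmu^\top
  \end{pmatrix}(v).
\]
The upper left entry $\hat w(u)$ of $\bS(u)$ is the kernel denominator
divided by $n$, and
\begin{equation}
  \label{eq:Ghat}
  \hat\bG(u):=\frac{\bS(u)}{\hat w(u)}=
  \begin{pmatrix}
    1&\hat\bmu^\top\\ \hat\bmu&\hat\bSigma^{(c)}+\hat\bmu\hat\bmu^\top
  \end{pmatrix}(u).
\end{equation}
Thus $\bS(u)$ determines everything that is estimated from class $c$.
To describe its mean, let $q(u)=\int_0^1K_h(v-u)f_U(v)\,dv$, and let
$V_u$ be a random variable with density $K_h(v-u)f_U(v)/q(u)$. Then
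\begin{equation}
  \label{eq:mean}
  \E\bS(u)=\pi_c\,q(u)\,\E\bG(V_u).
\end{equation}
We call $\bar u=\E V_u\in[0,1]$ the center of mass at $u$. It is the
same for both classes.

\subsection{Theoretical Results}

Besides $g$, the model parameters enter through three quantities:
\[
  s^2=\Delta_1^2+\gamma^2+M^2,\qquad
  t^2=k\Delta_1^2+p\gamma^2+M^2,\qquad
  b=\sqrt k\,\Delta_1^2+\gamma^2+M^2.
\]
The first two bound the norm and the trace of the conditional second
moment of $\bX$, and the third governs its derivatives.

\begin{theorem}
  \label{thm:1}
  Suppose that $h\to0$, $\rho=O(1)$, and
  Assumptions~\ref{asp:1}--\ref{asp:3}, \ref{asp:5} and~\ref{asp:6}
  hold. With probability $1-O(h^{-4}p^{-12})$, simultaneously for all
  $u,v\in[0,1]$,
  \begin{equation}
    \label{eq:main}
    d(\bR_1(v),\hat\bR_1(u))\lesssim
    \frac{st\epsilon+b\,(h^2p^{1/2}+|\bar u-v|\,p^{1/4})}{g}.
  \end{equation}
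\end{theorem}

Theorem~\ref{thm:1} says that the natural target of $\hat\bR_1(u)$ is
$\bR_1(\bar u)$. The displacement $|\bar u-u|$ is $O(h^2)$ on
$I_h=[h^{4/5},1-h^{4/5}]$, but it is of order $h$ at the endpoints.
Taking $v=u$ therefore gives the theorem of \citet{ouyang} in the
following form.

\begin{theorem}
  \label{thm:2}
  Under the conditions of Theorem~\ref{thm:1}, with probability
  $1-O(h^{-4}p^{-12})$,
  \[
    \sup_{u\in I_h}d(\bR_1(u),\hat\bR_1(u))\lesssim\frac{B_n}{g},\qquad
    \sup_{u\in[0,1]}d(\bR_1(u),\hat\bR_1(u))\lesssim
    \frac{B_n+bhp^{1/4}}{g}.
  \]
  Moreover, \eqref{eq:claim} holds exactly as stated whenever
  \begin{equation}
    \label{eq:cond}
    hp^{1/4}\lesssim\epsilon+h^2p,
  \end{equation}
  and \eqref{eq:cond} holds for every bandwidth if
  $n\lesssim p^{7/4}\log p$.
\end{theorem}

In particular, \eqref{eq:claim} is valid throughout the
high-dimensional regime $p\gtrsim n$. Neither Assumption~\ref{asp:4}
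nor the conditions $\epsilon\to0$ and $B_n=o(g)$ are used, and $B_n$
can be replaced by its summand $B_{\mathrm{II}}$, which does not
involve $r$. The next result concerns the model class of Corollary~1
in \citet{ouyang}.

\begin{corollary}
  \label{cor:1}
  Suppose also that $k=O(1)$ and
  $\Delta_1^2\vee M^2\vee p\gamma^2\lesssim g$. Each of the following
  bounds holds with probability $1-O(n^2p^{-9})$.
  \begin{enumerate}
  \item If $h\asymp(\log p/(p^2n))^{1/5}$ and
    $n\lesssim p^{7/4}\log p$, then
    \[
      \sup_{u\in[0,1]}d(\bR_1(u),\hat\bR_1(u))\lesssim
      p^{1/5}(\log p)^{2/5}n^{-2/5}.
    \]
  \item If $h\asymp(\log p/(p^{1/2}n))^{1/3}$, then
    \[
      \sup_{u\in[0,1]}d(\bR_1(u),\hat\bR_1(u))\lesssim
      p^{1/12}(\log p)^{1/3}n^{-1/3}.
    \]
  \end{enumerate}
\end{corollary}

The first part is the original rate, which gives consistency for $p$
almost as large as $n^2$. The second extends consistency to
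$p(\log p)^4=o(n^4)$.

\section{A Boundary Example}
\label{sec:example}

In this section, we show that \eqref{eq:cond} cannot be weakened. Fix
a kernel satisfying Assumption~\ref{asp:6}, let $U$ be uniform, and
take $\pi_1=\pi_2=1/2$ and $\rho=k=r=1$. Choose orthonormal vectors
$\ba_1,\ba_2,\ba_3$ with $\ba_3=p^{-1/2}(1,\dots,1)^\top$, and set
\begin{equation}
  \label{eq:example}
  \bL(u)=\ba_1,\quad\sigma(u)=p^{-1/2},\quad
  \bmu^{(1)}(u)=\ba_2+\sin(p^{1/4}u)\,\ba_3,\quad
  \bmu^{(2)}(u)=\mathbf 0.
\end{equation}

\begin{theorem}
  \label{thm:3}
  Suppose that $\epsilon+h^2p=o(hp^{1/4})$. Then
  model~\eqref{eq:example} satisfies all the hypotheses under
  which~\eqref{eq:claim} was asserted, and $B_n/g=o(hp^{1/4})$.
  Nevertheless, $d(\bR_1(0),\hat\bR_1(0))\asymp hp^{1/4}$ with
  probability $1-O(h^{-4}p^{-12})$.
\end{theorem}

If \eqref{eq:cond} fails, Theorem~\ref{thm:3} applies along a
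subsequence. Hence, whenever the failure probability
$h^{-4}np^{-11.5}$ tends to zero, \eqref{eq:cond} is necessary and
sufficient for \eqref{eq:claim} to hold for all admissible models. For
instance, let $n=p^3$ and $h=(\log p/(p^2n))^{1/5}=(\log p)^{1/5}/p$.
Both \eqref{eq:claim} and Corollary~1 of \citet{ouyang} predict an
error $O(p^{-1}(\log p)^{2/5})$ with probability tending to one, while
the error at $u=0$ is of order $p^{-3/4}(\log p)^{1/5}$. The
discrepancy comes from the proof of inequality (S.16) in that paper,
which applies Taylor's theorem to $f_U$ across the endpoints of
$[0,1]$, where $f_U$ jumps.

\section{Conclusion}

We have derived the uniform error bound for DSPCA from one
concentration bound, one Taylor expansion and one perturbation
inequality. The original rate holds away from the endpoints without
further conditions, and on the whole interval
under~\eqref{eq:cond}. When that condition fails, the boundary term in
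Theorem~\ref{thm:2} is needed, and its order $hp^{1/4}$ is attained.

\section*{Appendix}

The rate of \citet{ouyang} is
$B_n=B_{\mathrm I}M+B_{\mathrm I}^2+B_{\mathrm{II}}$, where, after
collecting terms,
\begin{align*}
  B_{\mathrm I}&=(\sqrt r\Delta_1+\sqrt p\,\gamma+M)\epsilon
  +(\sqrt k\Delta_1+\sqrt p\,\gamma)(\epsilon^2+h^2)\sqrt{\log p}
  +M(\epsilon^2+h^2\sqrt p),\\
  B_{\mathrm{II}}&=(\sqrt k\Delta_1^2+\sqrt p\,\gamma^2+M^2
  +\sqrt p\,\Delta_1\gamma+\sqrt k\Delta_1M+\sqrt p\,\gamma M)\epsilon\\
  &\quad+\{(k\Delta_1^2+p\gamma^2)\log p+M^2\}\epsilon^2
  +(k\Delta_1^2+\gamma^2\log p+M^2)h^2p.
\end{align*}
The Cauchy--Schwarz inequality gives $b\le st$. Also
$st\le(\Delta_1+\gamma+M)(\sqrt k\Delta_1+\sqrt p\,\gamma+M)$, and since
$1\le k\le p$, this product is at most twice the coefficient of
$\epsilon$ in $B_{\mathrm{II}}$. For $p\ge3$ it follows that
\begin{equation}
  \label{eq:compare}
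  b(\epsilon+h^2p)\le st\epsilon+bh^2p\le2B_{\mathrm{II}}\le2B_n.
\end{equation}

\newpage
\begin{center}
  {\LARGE\bfseries Supplementary Material}
\end{center}

\setcounter{equation}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theequation}{S.\arabic{equation}}

We prove three lemmas, on deviation, bias and perturbation, and then
deduce the results of the paper. We use the matrix Laplace transform
bound \citep[Proposition~3.1 and Lemma~3.4]{tropp}: if
$\bA_0,\dots,\bA_n$ are independent random symmetric matrices of the
same size, $\theta>0$, and every $\E e^{\theta\bA_i}$ is finite, then
for all real $x$,
\begin{equation}
  \label{eq:laplace}
  \rP\Big\{\lambda_{\max}\Big(\sum_i\bA_i\Big)\ge x\Big\}\le
  e^{-\theta x}\tr\exp\Big(\sum_i\log\E e^{\theta\bA_i}\Big).
\end{equation}

Dividing the data $\bx_i$ by $s$ changes neither side
of~\eqref{eq:main}. In the lemmas and in the proof of
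Theorem~\ref{thm:1}, we therefore assume the conditions of that theorem
together with $s=1$. Then
\begin{equation}
  \label{eq:normal}
  g\le1\le b,\qquad\|\bG(v)\|\le2,\qquad\tr\bG(v)\le2t^2\le2p.
\end{equation}
The class $c$ is fixed as in Section~\ref{sec:reduction}.

\begin{lemma}
  \label{lem:dev}
  There is a constant $C_0$ such that, if $C_0t\epsilon\le1$, then with
  probability $1-O(h^{-4}p^{-12})$,
  \[
    \sup_{u\in[0,1]}\|\bS(u)-\E\bS(u)\|\le C_0t\epsilon+3C_Kh^2.
  \]
\end{lemma}

\begin{proof}
  Fix $u$, and write $\omega=\omega_1(u)$, $\bz=\bz_1$ and
  $\bZ=\omega\bz\bz^\top$. For $\xi\sim\mathcal N(\alpha,\tau^2)$ with
  $\tau\ge0$, and an integer $j\ge1$,
  \[
    \E\xi^{2j}=\sum_{l=0}^j\binom jl\frac{(2j-1)!!}{(2l-1)!!}
    \alpha^{2l}\tau^{2j-2l}\le2^jj!\,(\E\xi^2)^j.
  \]
  Let $\E'$ denote expectation given $(u_1,y_1)$. On $\{y_1=c\}$, the
  vector $\bz$ is conditionally Gaussian with second moment
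  $\bG(u_1)$. By~\eqref{eq:normal},
  $\E'(\ba^\top\bz)^{2j}\le2^jj!\,2^j$ for a unit vector $\ba$, and
  Minkowski's inequality applied to the squared coordinates gives
  $\E'\|\bz\|^{2j}\le2^jj!\,(2t^2)^j$. By H\"older's inequality,
  \[
    \ba^\top(\E'\bZ^j)\ba
    =\omega^j\,\E'\big[\|\bz\|^{2j-2}(\ba^\top\bz)^2\big]
    \le4\,j!\,(4t^2)^{j-1}\omega^j.
  \]
  This also holds on $\{y_1\ne c\}$, where $\omega=0$. Since
  $0\le\omega\le C_K/h$ and $\E\omega\le\tilde C_U$, we get
  $\|\E\bZ^j\|\le4\tilde C_U\,j!\,\kappa^{j-1}$ with
  $\kappa=4C_Kt^2/h$. For $|\theta|\le1/(2\kappa)$, the inequality
  $\log\bA\preceq\bA-\bI$ now yields
  \[
    \log\E e^{\theta\bZ}-\theta\,\E\bZ\preceq
    \sum_{j\ge2}\frac{\theta^j\,\E\bZ^j}{j!}\preceq
    8\tilde C_U\kappa\theta^2\,\bI.
  \]
  Apply~\eqref{eq:laplace} to $\bA_i=\pm\omega_i(u)\bz_i\bz_i^\top$,
  $1\le i\le n$, and the constant matrix $\bA_0=\mp n\E\bZ$. For
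  $0<x\le1$ take $\theta=x/(16\tilde C_U\kappa)$, which is allowed
  because $\tilde C_U\ge1$. The result is
  \begin{equation}
    \label{eq:point}
    \rP\{\|\bS(u)-\E\bS(u)\|\ge x\}\le
    2(p+1)\exp\Big(-\frac{nhx^2}{128\,\tilde C_UC_Kt^2}\Big).
  \end{equation}
  With $C_0^2=26\cdot128\,\tilde C_UC_K$ and $x=C_0t\epsilon$, the right
  side equals $2(p+1)p^{-26}$.

  There are $O(h^{-4}p^{13})$ multiples of $h^4p^{-13}$ in $[0,1]$. By
  \eqref{eq:point}, the deviation is at most $C_0t\epsilon$ at all of
  them with probability $1-O(h^{-4}p^{-12})$. The function $\bS-\E\bS$
  is Lipschitz with constant $C_Kh^{-2}(N+\E N)$, where
  $N=n^{-1}\sum_{i:y_i=c}\|\bz_i\|^2$. As $\E N\le2p$, Markov's
  inequality gives $N+\E N\le3p^{13}$ with probability at least
  $1-2p^{-12}$. On that event, moving from a grid point to any $u$
  within distance $h^4p^{-13}$ adds at most $3C_Kh^2$.
\end{proof}

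\begin{lemma}
  \label{lem:bias}
  Uniformly in $u,v\in[0,1]$, we have $q(u)\asymp1$,
  $|\bar u-u|\lesssim h$, and
  \[
    \|\E\bG(V_u)-\bG(v)\|\lesssim b\,(h^2p^{1/2}+|\bar u-v|\,p^{1/4}).
  \]
  Uniformly in $u\in I_h$, we have $|\bar u-u|\lesssim h^2$.
\end{lemma}

\begin{proof}
  One of $[u-\frac12,u]$ and $[u,u+\frac12]$ lies in $[0,1]$. By the
  symmetry of $K$ and Chebyshev's inequality,
  $C_U(1-4C_Kh^2)/2\le q(u)\le\tilde C_U$. Consequently
  \[
    \operatorname{Var}(V_u)+(\bar u-u)^2=\E(V_u-u)^2
    \le\tilde C_UC_Kh^2/q(u)\lesssim h^2.
  \]

  For a matrix-valued function $\bA$ of class $C^2$ on $[0,1]$, a
  Taylor step of length $\ell\le1/2$ in a direction that stays in
  $[0,1]$ gives Landau's inequality
  $\|D\bA\|\le(2/\ell)\sup\|\bA\|+(\ell/2)\sup\|D^2\bA\|$. We have
  $\|D^2\bL\|\le\Delta_1(kp)^{1/2}$ and $\|D^2\bmu\|\le Mp^{1/2}$.
  Taking $\ell=(kp)^{-1/4}/2$ and $\ell=p^{-1/4}/2$, respectively,
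  shows that $\|D^l\bL\|\le5\Delta_1(kp)^{l/4}$ and
  $\|D^l\bmu\|\le5Mp^{l/4}$ for $l=0,1,2$. By the product rule and
  $M\le1\le b$, it follows that $\|D^l\bG\|\lesssim bp^{l/4}$ for
  $l=1,2$. Now expand $\bG(V_u)$ about $\bar u$. The linear term has
  mean zero, so
  \[
    \|\E\bG(V_u)-\bG(v)\|\le
    \tfrac12\operatorname{Var}(V_u)\sup\|D^2\bG\|
    +|\bar u-v|\sup\|D\bG\|,
  \]
  which is the required bound.

  Finally, $q(u)(\bar u-u)=\int_0^1(v-u)K_h(v-u)f_U(v)\,dv$. Replacing
  $f_U(v)$ by $f_U(u)$ changes this integral by at most
  $\tilde C_UC_Kh^2$. If $u\in I_h$, the range $|v-u|\le h^{4/5}$ then
  contributes zero by symmetry. The remaining range contributes at
  most
  \[
    \tilde C_Uh\int_{|x|\ge h^{-1/5}}|x|K(x)\,dx
    \le\tilde C_Uh^2\int x^6K(x)\,dx\lesssim h^2.\qedhere
  \]
\end{proof}

\begin{lemma}
  \label{lem:pert}
  Fix $v\in[0,1]$ and a symmetric matrix $\bH$. Let $\bP$ and
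  $\hat\bP$ be the orthogonal projections onto $k+1$ leading
  eigenvectors of $\bSigma^{tot}_\rho(v)$ and
  $\bSigma^{tot}_\rho(v)+\bH$, respectively. Then
  $\|\bP-\hat\bP\|\le4\|\bH\|/(C_\phi g)$.
\end{lemma}

\begin{proof}
  Write $\bSigma^{tot}_\rho=\bF\bF^\top+\sigma^2\bI$ with
  $\bF=(\bL,\sqrt\rho\,\bdelta)$. For $\ba\in\R^k$ and $\alpha\in\R$,
  the bound $|\bdelta^\top\bL\ba|\le\|\bdelta\|\|\bL\ba\|\cos\phi$
  gives
  \[
    \|\bL\ba+\alpha\sqrt\rho\,\bdelta\|^2
    \ge(1-\cos\phi)(\|\bL\ba\|^2+\alpha^2\rho\|\bdelta\|^2)
    \ge\tfrac12C_\phi g\,(\|\ba\|^2+\alpha^2).
  \]
  Thus $\bF\bF^\top$ has rank $k+1$, its pseudoinverse
  $(\bF\bF^\top)^+$ has norm at most $2/(C_\phi g)$, and
  $\bP=\bF\bF^\top(\bF\bF^\top)^+$. By Weyl's inequality, the last
  $p-k-1$ eigenvalues of $\bF\bF^\top+\bH$ are at most $\|\bH\|$ in
  absolute value. Hence
  \[
    \|(\bI-\hat\bP)\bF\bF^\top\|
    \le\|(\bI-\hat\bP)(\bF\bF^\top+\bH)\|+\|\bH\|\le2\|\bH\|.
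  \]
  Since $\bP$ and $\hat\bP$ have the same rank,
  $\|\bP-\hat\bP\|=\|(\bI-\hat\bP)\bP\|\le4\|\bH\|/(C_\phi g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
  Let $\eta=\eta(u,v)$ be the numerator in~\eqref{eq:main}. Because
  $d\le1$ and $g\le1$, we need only consider pairs $(u,v)$ for which
  $\eta$ is below a small fixed constant. In particular, we may assume
  $C_0t\epsilon\le1$ and work on the event of Lemma~\ref{lem:dev} for
  both classes.

  Put $w=\pi_cq(u)\asymp1$. By~\eqref{eq:mean} and
  Lemmas~\ref{lem:dev} and~\ref{lem:bias},
  $\|\bS(u)-w\bG(v)\|\lesssim\eta$. The upper left entry gives
  $|\hat w(u)-w|\lesssim\eta$, so $\hat w(u)\ge w/2$ and
  \[
    \|\hat\bG(u)-\bG(v)\|\le
    \frac{\|\bS(u)-w\bG(v)\|+|w-\hat w(u)|\,\|\bG(v)\|}{\hat w(u)}
    \lesssim\eta.
  \]
  Reading off the blocks in~\eqref{eq:Ghat}, we see that the first and
  second moments of each class are estimated within $O(\eta)$. The
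  means have norm at most $1$, and $\bx\mapsto\bx\bx^\top$ is Lipschitz
  on bounded sets. Therefore $\hat\bSigma^{(c)}(u)-\bSigma(v)$ and
  $\hat\bdelta(u)\hat\bdelta(u)^\top-\bdelta(v)\bdelta(v)^\top$ have
  norm $O(\eta)$. The weights $n_1/n$ and $n_2/n$ in~\eqref{eq:tot} sum
  to one and $\rho=O(1)$, so
  $\|\hat\bSigma^{tot}_\rho(u)-\bSigma^{tot}_\rho(v)\|\lesssim\eta$.
  Lemma~\ref{lem:pert} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
  Take $v=u$ in Theorem~\ref{thm:1}. The two bounds follow from the
  estimates of $|\bar u-u|$ in Lemma~\ref{lem:bias} and
  from~\eqref{eq:compare}. Under~\eqref{eq:cond},
  inequality~\eqref{eq:compare} also gives $bhp^{1/4}\lesssim B_n$,
  which proves~\eqref{eq:claim}. The last assertion follows from
  \[
    \epsilon+h^2p\ge\epsilon^{2/5}(h^2p)^{3/5}
    =hp^{1/4}\Big(\frac{p^{7/4}\log p}{n}\Big)^{1/5}.\qedhere
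  \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
  Here $b\le st\lesssim g$, so Theorem~\ref{thm:1} and
  $|\bar u-u|\lesssim h$ bound the uniform error by a multiple of
  $\epsilon+hp^{1/4}+(hp^{1/4})^2$. The square can be dropped because
  $d\le1$. In the first case, \eqref{eq:cond} holds and
  $\epsilon\asymp h^2p\asymp p^{1/5}(\log p)^{2/5}n^{-2/5}$. In the
  second, $\epsilon\asymp hp^{1/4}\asymp p^{1/12}(\log p)^{1/3}n^{-1/3}$.
  In both, $h^{-4}p^{-12}\lesssim n^2p^{-9}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
  The hypothesis implies $h=o(p^{-3/4})$, and hence $hp^{1/4}\to0$ and
  $\epsilon=o(p^{-1/2})$. In model~\eqref{eq:example},
  $\|D^l\bmu^{(1)}\|_\infty\le1$ for $l=1,2$.
  Assumptions~\ref{asp:1}--\ref{asp:6} therefore hold with
  $\Delta_1=\Delta_k=m=1$, $\gamma=p^{-1/2}$, $1\le M\le\sqrt2$ and
  $\phi=\pi/2$. Thus $g=1$ and $s,t,b\asymp1$. Since
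  $\epsilon\log p\to0$, the formulas in the Appendix give
  $B_n\lesssim\epsilon+h^2p=o(hp^{1/4})$, and in particular
  $B_n=o(g)$.

  The center of mass at $u=0$ is
  \[
    v_0=h\int_0^{1/h}xK(x)\,dx\Big/\int_0^{1/h}K(x)\,dx\asymp h.
  \]
  The columns of $\bR_1(v)$ span the same plane as $\ba_1$ and
  $\ba_2+\sin(p^{1/4}v)\ba_3$, so
  \[
    d(\bR_1(0),\bR_1(v_0))=
    \frac{|\sin(p^{1/4}v_0)|}{\{1+\sin^2(p^{1/4}v_0)\}^{1/2}}
    \asymp hp^{1/4}.
  \]
  On the other hand, Theorem~\ref{thm:1} with $u=0$ and $v=v_0$ gives
  $d(\bR_1(v_0),\hat\bR_1(0))\lesssim\epsilon+h^2p^{1/2}=o(hp^{1/4})$
  with probability $1-O(h^{-4}p^{-12})$. The triangle inequality
  finishes the proof.
\end{proof}

\end{document}
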